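# The Price of Reversing Orientation: Sharp Thresholds between Flow and Field Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Flow Matching (CFM) moves samples inside the data space, while Interaction Field Matching (IFM) moves them along field lines in a space with one more coordinate. Shlenskii et al. showed that IFM is the larger class, because its transport maps can reverse orientation. Their separation concerns exact equality of maps, which leaves a question: **how much of it survives in high dimension, if flows must be stable but may be slightly inaccurate?**

We answer it for the reflection of a $D$-dimensional Gaussian. Among flows with time-integrated Lipschitz constant at most $\Lambda$, the least error has two sharp thresholds. It is of constant order for $\Lambda<\pi$, polynomially small in $D$ for $\pi<\Lambda<2\pi$, and $e^{-\Theta(D)}$ for $\Lambda>2\pi$. We prove upper and lower bounds in each regime. The construction applies to every bounded source distribution, so no choice of densities makes orientation a stronger obstruction.

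## 1 Introduction

CFM [2] generates data by integrating an ODE in $\mathbb R^D$. IFM [3], which extends Electrostatic Field Matching (EFM) [4], follows field lines between two plates in $\mathbb R^{D+1}$. Shlenskii, Varlamov, Buzun and Korotin [1] proved that forward-only IFM and CFM give the same dynamics. They also proved that general IFM does more: field lines that pass the target plate and come back reverse orientation, and no flow does.

A trained model never equals its target map, so it matters how large an error this obstruction forces. Without a constraint on the flow it forces none, since flows are dense in $L^p$ when $D\ge2$ [6, 7]. We constrain the time-integrated Lipschitz constant of the velocity, which governs error propagation in flow matching [5], and call it the *budget*. A returning field reflects its samples by a half-turn in $\mathbb R^{D+1}$, a motion of budget $\pi$. We ask: *how well can a flow in $\mathbb R^D$ do the same, with a budget that does not grow with $D$?*

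| Budget | Least root-mean-square error, for large $D$ |
|---|---|
| $\Lambda<\pi$ | $\cos(\Lambda/2)\le \mathrm{err}_D(\Lambda)\le 2$ |
| $\pi<\Lambda<2\pi$ | $D^{-K}\le \mathrm{err}_D(\Lambda)\le C\sqrt{\log D/D}$ |
| $\Lambda>2\pi$ | $e^{-CD}\le \mathrm{err}_D(\Lambda)\le e^{-cD}$ |

*Table 1: Imitating the reflection of a standard Gaussian by a flow. The constants $c,C,K>0$ depend only on $\Lambda$.*

**Our contributions** are the two sides of Table 1.

- **Flows that imitate a reflection (§3).** For any bounded source, a flow of budget $2\pi+\eta$ carries all but an exponentially small fraction of the mass exponentially close to its mirror image. Budget $\pi+\eta$ already gives vanishing error.
- **Lower bounds that locate both thresholds (§4).** Every fixed budget leaves an error of at least $e^{-CD}$. Our main lower bound shows that below $2\pi$ the error is at least inverse polynomial in $D$.

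Thus the separation of [1] has a quantitative form, and we determine how strong that form can be.

## 2 Preliminaries: how far apart are CFM and IFM?

As in [1], generation runs from $t=T$ to $t=0$. Throughout, $D\ge2$, $\gamma=\mathcal N(0,I_D)$, and $Rx=x-2x_1e_1$ is the reflection in the first coordinate.

### 2.1 Conditional Flow Matching and its budget

**Definition (Budget).** Let $v$ be a measurable velocity on $(0,T)\times\mathbb R^D$ with $\int_0^T|v_t(0)|\,dt<\infty$. Its budget is
$$\int_0^T\operatorname{Lip}(v_t)\,dt .$$
When this is finite, the flow maps $G_{T,t}$ exist up to $t=0$. We write $\mathcal G(\Lambda)$ for the set of transport maps $G_{T,0}$ of budget at most $\Lambda$.

Translations are free, budgets add under composition, and inversion preserves the budget. Every $G\in\mathcal G(\Lambda)$ is $e^\Lambda$-bi-Lipschitz.

Our lower bounds hold for all of $\mathcal G(\Lambda)$. Our constructions are CFM dynamics by the following lemma, proved in Appendix A.1.

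**Lemma 2.1.** *Every smooth, globally Lipschitz velocity on $[0,T]\times\mathbb R^D$ is the global velocity of a one-sided conditional flow with source $\gamma$ and smooth positive conditional densities.*

### 2.2 Interaction Field Matching and returning trajectories

**Instantiation (U-turn field).** Let a tube of parallel field lines descend from the source plate, pass the target plate, make a U-turn, and end on the target plate from below. Its transport map is $R$ up to a translation. The cross-section of the tube moves rigidly and turns through an angle $\pi$, so this motion has budget $\pi$ in $\mathbb R^{D+1}$. Appendix A.2 checks that the tube is a global IFM field, with a negligibly truncated Gaussian as its source.

**Definition (Imitation error).**
$$\mathrm{err}_D(\Lambda):=\inf_{G\in\mathcal G(\Lambda)}\big(\mathbb E_{x\sim\gamma}|G(x)-Rx|^2\big)^{1/2}.$$

*Remark.* The error is not divided by the dimension. The identity has error $2$, and so does the rotation that negates $x_1$ and $x_2$.

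### 2.3 Earlier approximation results

Extra coordinates remove the topological limitations of neural ODEs [8, 9]. Without them, the density theorems [6, 7] give approximation in $L^p$, but no bounded budget. Koehler et al. [10] dispense with padding in coupling networks by storing information in low-order digits. Their condition number grows at least like the inverse of the error.

Goldstein and Hajłasz [11] build an orientation-preserving homeomorphism that equals a reflection on a set of positive measure, but it is not Lipschitz. David, Romney and Schul [12] factor bi-Lipschitz maps into near-isometries off a small set. The number of factors depends on the dimension and on the size of that set, and the factors may reverse orientation. We know of no earlier result in which the error vanishes at bounded budget.

> **Summary.** Two questions remain.
> **(1)** Can a flow of bounded budget imitate a reflection? (§3)
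> **(2)** What budget does each level of accuracy require? (§4)

## 3 Flows that imitate a reflection

The proofs for this section are in Appendix B.

**Intuition.** A smooth isotropic random function on $\mathbb R^D$ has a gradient about $\sqrt D$ times larger than its value. After normalization, it is a coordinate $u_1$ with unit gradient that nearly vanishes on most of the data. Negating $u_1$ therefore reverses orientation while barely moving the samples. A half-turn in the $(x_1,u_1)$-plane negates both coordinates and imitates $R$.

To reduce the error, we hand the unwanted sign from $u_1$ to a finer coordinate $u_2$, then to $u_3$, and so on. There is room for order $D$ such coordinates. Performing $n$ half-turns one after another would cost $n\pi$, but performing them simultaneously costs less than $2\pi$.

This pairing of signs is the Eilenberg swindle, familiar from the topology of the orthogonal group of Hilbert space [13, 14]. Perturbations of small amplitude and large derivative go back to Nash [15]. The work here is to make the linear trick act on a nonlinear set of almost full measure, at all scales at once.

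**Theorem 3.1** (Imitating a reflection). *For each $\eta\in(0,1]$ there are $c,C>0$ with the following property. Let $r>0$, $q\ge2$ and $1\le n\le cD/q^4$. Let $\mu$ be any probability measure supported in $\{|x_1|\le r\}$. Then there is a smooth, globally Lipschitz velocity of budget at most*
$$2\pi\cos\frac{\pi}{n+2}+\eta$$
*whose transport map $G$ satisfies, for some compact set $S$,*
$$\mu(S^c)\le Ce^{-cD/q^4},\qquad \Big(\int_S|G(x)-Rx|^2d\mu\Big)^{1/2}\le \frac{C\,r\,q^{2-n}}{\sqrt D}.$$

**Corollary 3.2** (Gaussian source). *For all large $D$, with constants independent of $D$:*

1. *If $\Lambda>\pi$, then $\mathrm{err}_D(\Lambda)\le C\sqrt{\log D/D}$.*
2. *If $\Lambda>2\pi\cos\frac{\pi}{n+2}$ for a fixed $n$, then $\mathrm{err}_D(\Lambda)\le CD^{-n/5}$.*
3. *If $\Lambda>2\pi$, then $\mathrm{err}_D(\Lambda)\le e^{-cD}$.*

## 4 Beyond the reach of flows

We now show that neither threshold can be lowered and that the exponential order cannot be improved. The proofs are in Appendix C. Two of the bounds are elementary.

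**Proposition 4.1** (Quantitative separation).

1. *For every $\Lambda$, $\ \mathrm{err}_D(\Lambda)\ge\frac14\sqrt D\,e^{-(\Lambda+3)D/2}$.*
2. *For $\Lambda<\pi$, $\ \mathrm{err}_D(\Lambda)\ge\cos(\Lambda/2)$.*

The second threshold cannot be seen from the endpoints of a single pair of samples, since they never require a turn by more than $\pi$.

**Theorem 4.2** (The threshold $2\pi$). *For every $\Lambda<2\pi$ there is $K<\infty$ such that $\mathrm{err}_D(\Lambda)\ge D^{-K}$ for all $D\ge2$.*

**Intuition.** Suppose that the error decays faster than every power of $D$. We differentiate the flow at polynomially small scales, where the error is invisible, and let $D\to\infty$. The limit is a path of linear operators on a Hilbert space that joins the identity to an exact reflection. Such a path has length at least $2\pi$.

The differentiation uses an energy increment across scales, in the spirit of quantitative differentiation [16]. For orthogonal operators, the linear question belongs to the geometry studied by Atkin [17]. We claim no novelty for that step and include a short proof.

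The exponential rate extends from $R$ to the mirror image of any flow.

**Corollary 4.3** (Orientation costs at most $2\pi$). *Let $F=G_0\circ R$ with $G_0\in\mathcal G(\Lambda_0)$, and let $\Lambda>\Lambda_0+2\pi$. For large $D$, with constants depending only on $\Lambda$ and $\Lambda_0$,*
$$e^{-CD}\le\inf_{G\in\mathcal G(\Lambda)}\|G-F\|_{L^2(\gamma)}\le e^{-cD}.$$
*Moreover, for any source $\mu$ supported in $\{|x_1|\le r\}$, some $G\in\mathcal G(\Lambda)$ satisfies $|G-F|\le re^{-cD}$ off a set of $\mu$-measure at most $e^{-cD}$.*

*Remark.* Every $C^1$ map with negative Jacobian has this form near each point, including the EFM map of [1, Proposition 4.2]. Indeed, it is locally an affine map composed with a Lipschitz-small perturbation of the identity.

## 5 Separation Takeaways

> **Takeaway 1 (Size of the gap).** Once a flow has more than $2\pi$ of spare budget, orientation reversal forces an error of order $e^{-\Theta(D)}$.

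The example in [1] reverses orientation on a set of small probability, and one might hope to strengthen the separation by reversing more mass. The U-turn field reverses all of it, and the gap is still exponentially small.

> **Takeaway 2 (Value of the extra coordinate).** At superpolynomial accuracy, the extra coordinate saves exactly a factor of two in the budget of a reflection.

The half-turn in $\mathbb R^{D+1}$ is exact at budget $\pi$, and the proof of Proposition 4.1(2) shows that no smaller budget works there. In $\mathbb R^D$ the threshold is $2\pi$.

**Conclusion.** The separation between CFM and IFM by orientation has three regimes in high dimension, divided at $\pi$ and $2\pi$. We leave open the behavior exactly at the thresholds and the exponent between them. Our $K$ comes from a compactness argument, and Corollary 3.2(2) shows that it must diverge as $\Lambda\uparrow2\pi$. The constructed flows oscillate on fine scales and match the target only up to the stated error. We do not claim that training finds them.

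## References

[1] D. Shlenskii, A. Varlamov, N. Buzun, A. Korotin. Unlocking the duality between flow and field matching. arXiv:2602.02261, 2026.

[2] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.

[3] S. Manukhov, A. Kolesov, V. Palyulin, A. Korotin. Interaction field matching: overcoming limitations of electrostatic models. arXiv:2506.02950, 2025.

[4] A. Kolesov et al. Field matching: an electrostatic paradigm to generate and transfer data. *ICML*, 2025.

[5] J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

[6] Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*, 2003.

[7] Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: an approximation perspective. *JEMS*, 2023.

[8] E. Dupont, A. Doucet, Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.

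[9] H. Zhang, X. Gao, J. Unterman, T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. *ICML*, 2020.

[10] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

[11] P. Goldstein, P. Hajłasz. A measure and orientation preserving homeomorphism with approximate Jacobian equal $-1$ almost everywhere. arXiv:1510.05575.

[12] G. C. David, M. Romney, R. Schul. Factorization and piecewise affine approximation of bi-Lipschitz mappings on large sets. arXiv:2409.05825.

[13] C. Putnam, A. Wintner. The orthogonal group in Hilbert space. *Amer. J. Math.*, 1952.

[14] N. Kuiper. The homotopy type of the unitary group of Hilbert space. *Topology*, 1965.

[15] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.

[16] S. Bates, W. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *GAFA*, 1999.

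[17] C. Atkin. The Finsler geometry of groups of isometries of Hilbert space. *J. Austral. Math. Soc.*, 1987.

[18] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[20] R. Adler, J. Taylor. *Random Fields and Geometry*, Chapter 2. Springer, 2007.

## A Additional material for Section 2

### A.1 Proof of Lemma 2.1

Let $G=G_{T,0}$ and take $G_\#\gamma$ as the target. For a target sample $x_0$ and an independent $\epsilon\sim\gamma$, put
$$y_t=\cos\tfrac{\pi t}{2T}\,G^{-1}(x_0)+\sin\tfrac{\pi t}{2T}\,\epsilon,\qquad x_t=G_{T,t}(y_t).$$
This path joins $x_0$ to $\epsilon$ and has finite expected length. Given $x_0$ and $t>0$, the point $x_t$ is a diffeomorphic image of $\epsilon$. It therefore has a smooth positive density and a smooth conditional velocity, which satisfy the continuity equation.

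Unconditionally, $\dot y_t$ is centered and independent of $y_t$. Hence
$$\mathbb E[\dot x_t\mid x_t]=v_t(x_t)+\nabla G_{T,t}(y_t)\,\mathbb E[\dot y_t\mid y_t]=v_t(x_t).\qquad\square$$

### A.2 The U-turn field

*Source.* Multiply each coordinate density of $\gamma$ by a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-D,D]$ and positive exactly on $(-D-1,D+1)$. Normalize, and call the product density $\tilde\gamma$.

Gaussian concentration gives $\|f\|_{L^4(\gamma)}\le\|f\|_{L^2(\gamma)}+C\operatorname{Lip}(f)$ for real-valued $f$. With Hölder's inequality, this yields
$$\|f\|_{L^2(\gamma)}\le2\|f\mathbf 1_S\|_{L^2(\gamma)}+C\operatorname{Lip}(f)\,\gamma(S^c)^{1/4}\quad\text{if }\gamma(S^c)\le\tfrac1{16}.\tag{1}$$
Take $f=|G-R|$ and $S=[-D,D]^D$. For large $D$ we have $\gamma\mathbf 1_S\le\tilde\gamma\le2\gamma$ and $\gamma(S^c)\le2De^{-D^2/2}$. So Table 1 also holds for $\tilde\gamma$, up to constants.

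*Tube.* Choose a smooth, unit-speed, U-shaped arc $\zeta(\theta)$ in the $(x_1,t)$-plane. It descends vertically from $(0,T)$, turns symmetrically through the angle $\pi$ within $\{t<-D-1\}$, and ascends vertically to a point $(b,0)$. Its curvature has one sign and is at most $1/(2D+2)$. Let $\nu$ be its unit normal, which starts at $e_1$ and ends at $-e_1$. Then
$$\Psi(a,\theta)=\zeta(\theta)+a_1\nu(\theta)+\textstyle\sum_{i\ge2}a_ie_i,\qquad |a_i|<D+1,$$
is an embedding. Define the generative field by $-\mathbf E(\Psi(a,\theta))=\tilde\gamma(a)\zeta'(\theta)$, and by zero off the tube. Its lines first cross $t=0$ away from the target support and end at $(Ra+be_1,0)$.

*Superposition.* Take a two-sided interpolant $\alpha_\theta z+\bar\alpha_\theta\bar z+\sigma_\theta\epsilon$ of independent standard Gaussians, with $\alpha^2+\bar\alpha^2+\sigma^2=1$. As in A.1, its global velocity is zero. Carry it to $\tilde\gamma$ by the coordinatewise quantile map. The dual interaction fields [1, Theorem 3.1] then average to $\tilde\gamma(a)\partial_\theta$. The flux-preserving pushforward by $\Psi$ preserves field lines and zero divergence, and it sends this average to $-\mathbf E$. Hence $\mathbf E$ is a global IFM field.

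## B Additional material for Section 3

### B.1 Standard facts

**(F1)** A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant [18].

**(F2)** Let $Z$ be a $D\times n$ matrix, $n\le D$, with independent $\mathcal N(0,1/D)$ entries. With probability at least $1-2e^{-\tau^2D/2}$, all its singular values lie within $\sqrt{n/D}+\tau$ of $1$ [19].

**(F3)** Consider a continuous centered Gaussian process on a product of at most four unit balls of $\mathbb R^D$. Suppose its variances are at most $C$ and its $L^2$-increments are at most $C$ times the Euclidean distance. Then its supremum is at most $C'\sqrt D$ with probability at least $1-e^{-D}$, where $C'$ depends only on $C$. This follows from the Sudakov–Fernique and Borell–TIS inequalities [20].

### B.2 Proof of Theorem 3.1

Fix a small $\beta\in(0,1)$, to be chosen in terms of $\eta$. In this proof $C$, $C_0$ and the $O(\cdot)$ constants are absolute, while $c$ may depend on $\beta$.

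**1. A path of banded rotations.** Let $f_0,\dots,f_n$ be the standard basis of $\mathbb R^{n+1}$. Let $J_1$ and $J_2$ be the sums of $f_{k+1}f_k^\top-f_kf_{k+1}^\top$ over even and odd $k<n$, respectively. Put
$$A_s=e^{sJ_1}e^{sJ_2},\qquad 0\le s\le\pi .$$
These matrices are orthogonal. At $s=\pi$, the indices $0$ and $n$ are negated once and all others twice. The sum $J_1+J_2$ is a skew-symmetric tridiagonal Toeplitz matrix. Therefore
$$A_\pi=\operatorname{diag}(-1,1,\dots,1,-1),\qquad \|\dot A_s\|=\|J_1+J_2\|=2\cos\tfrac{\pi}{n+2}=:\kappa\in[1,2].$$

Let $\mathcal B=\{J_1^iJ_2^j:0\le i,j\le2\}$. Since $e^{sJ_i}=I+\sin s\,J_i+(1-\cos s)J_i^2$, both $A_s-I$ and $\dot A_s$ are combinations of members of $\mathcal B$ with bounded coefficients. Each $B\in\mathcal B$ has at most one nonzero entry, equal to $\pm1$, in each row and column. Also $B_{kl}=0$ when $|k-l|>2$.

**2. Random coordinates.** Let $g_1,\dots,g_n$ be independent copies of
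$$g(x)=e^{-|x|^2/2}\sum_{\alpha\in\mathbb N^D}N_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},$$
where the $N_\alpha$ are independent standard Gaussians. This field is smooth, and it is stationary because its covariance is $e^{-|x-y|^2/2}$.

Expanding at the origin shows that, at any fixed point, $g$, $\nabla g$ and $W:=\nabla^2g+gI$ are independent. The first two are standard Gaussian. The symmetric matrix $W$ has independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it.

Put $\ell_k=(2r/\beta)q^{2-k}$ for $k\ge0$, and define
$$u_0(x)=x_1,\qquad u_k(x)=\frac{\ell_k}{\sqrt D}\,g_k(x/\ell_k)\quad(1\le k\le n).$$
Let $u=(u_0,\dots,u_n)$, and let $\Xi(x)$ be the matrix with columns $\xi_k(x)=\nabla u_k(x)$. We use the motion
$$Y_s(x)=x+\Xi(x)(A_s-I)u(x),\qquad Y_0(x)=x,\qquad Y_\pi(x)=Rx-2u_n(x)\xi_n(x).\tag{2}$$

**3. The good set.** Let $S$ be the closed set of points $x$ such that:

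- **(a)** $\sum_{k=0}^n(u_k(x)/\ell_{k+2})^2\le\beta^2$;
- **(b)** $\|\Xi(x)^\top\Xi(x)-I\|\le\beta$;
- **(c)** $\|\nabla^ju_k(y)\|\le C_0\ell_k^{1-j}$ for $j=2,3$, all $k$, and $|y-x|\le\ell_k$;
- **(d)** $\big\|\sum_{k=1}^m(Bu(x))_k\nabla^2u_k(x)\big\|\le C_0\beta$ for all $m\le n$ and $B\in\mathcal B$.

Derivatives carry their operator norms as multilinear forms. By the structure of $\mathcal B$, condition (a) implies
$$\sum_k\big((Bu(x))_k/\ell_k\big)^2\le\beta^2\qquad(B\in\mathcal B).\tag{3}$$

Fix $x$ with $|x_1|\le r$ and write $z_k=g_k(x/\ell_k)$. We bound the probability that each condition fails.

*Condition (a).* The term $k=0$ is at most $\beta^2/4$, and the others sum to $q^4|z|^2/D$. Since $\mathbb Ee^{|z|^2/4}=2^{n/2}$, the failure probability is at most $2^{n/2}\exp(-3\beta^2D/(16q^4))$.

*Condition (b).* The columns $\xi_1,\dots,\xi_n$ form a matrix $Z$ as in (F2), and $\xi_0=e_1$. It suffices that $\|Z^\top Z-I\|\le\beta/2$ and that the first row of $Z$ has norm at most $\beta/2$. By (F2) and the same chi-square bound, this fails with probability at most $3e^{-cD}$ when $c$ is small.

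*Condition (c).* The spectral measure of $g$ is $\gamma$. For $j\le4$ this gives
$$\mathbb E\big(\nabla^jg(y)[h_1,\dots,h_j]\big)^2=\mathbb E_{\omega\sim\gamma}\prod_i\langle\omega,h_i\rangle^2\le105\prod_i|h_i|^2 .$$
So (F3) applies to $(y,h_1,\dots,h_j)\mapsto\nabla^jg(y)[h_1,\dots,h_j]$ for $j=2,3$. By stationarity and scaling, (c) fails with probability at most $2ne^{-D}$ when $C_0$ is large.

*Condition (d).* Put $b_k=(Bu(x))_k/\ell_k$, which is a function of $z$. The matrix in (d) equals
$$D^{-1/2}\sum_{k=1}^mb_kW_k-D^{-1/2}\Big(\sum_{k=1}^mb_kz_k\Big)I .$$
Condition on a value of $z$ satisfying (a). Then $|b|\le\beta$ and $|z|\le\beta\sqrt D$, so the second term has norm at most $\beta^2$. The $W_k$ are independent of $z$, so the first term has the law of $W/\sqrt D$ times a scalar of size at most $\beta$. By (F3), the probability that (a) holds and (d) fails is at most $9ne^{-D}$.

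Altogether, for small $c$ and $n\le cD/q^4$, we have $\mathbb E\mu(S^c)\le Ce^{-cD/q^4}$. Also $\mathbb E\int u_n^2\,d\mu=\ell_n^2/D$. By Markov's inequality, some realization satisfies
$$\mu(S^c)\le Ce^{-cD/q^4},\qquad\int u_n^2\,d\mu\le3\ell_n^2/D.\tag{4}$$
Fix it. After intersecting $S$ with a large ball and enlarging $C$, we may take $S$ compact.

**4. Estimates for pairs.** Fix distinct $x,y\in S$ and put
$$d=x-y,\quad\rho=|d|,\quad\delta=u(x)-u(y),\quad\Xi=\Xi(x),\quad w=\Xi^\top d-\delta .$$
We claim that every $B\in\mathcal B$ satisfies
$$|\langle w,B\delta\rangle|\le C\sqrt\beta\,\rho^2,\qquad|(\Xi(x)-\Xi(y))Bu(y)|\le C\beta\rho.\tag{5}$$

By (b), $|\xi_k|\le2$ on $S$. If $\ell_k\ge\rho$, Taylor's formula and (c) give $|w_k|\le C\rho^2/\ell_k$, and hence $|\delta_k|\le C\rho$. If $\ell_k<\rho$, then (3) gives $|\delta_k|\le2\rho$, and hence $|w_k|\le4\rho$. Using (3) once more, for every $k$,
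$$|w_k|\le C\rho\min(1,\rho/\ell_k),\qquad|(B\delta)_k|\le\min(C\rho,2\beta\ell_k)\le C\sqrt{\beta\rho\ell_k}.$$
The scales are geometric with ratio at least $2$, so
$$|\langle w,B\delta\rangle|\le C\sqrt\beta\,\rho^2\sum_k\min(\ell_k/\rho,\ \rho/\ell_k)^{1/2}\le C\sqrt\beta\,\rho^2 .$$

The second expression in (5) is the norm of $\sum_{k\ge1}a_k(\xi_k(x)-\xi_k(y))$, where $a=Bu(y)$ and $|a_k|\le\beta\ell_k$. The terms with $\ell_k<\rho$ contribute at most $4\beta\sum_{\ell_k<\rho}\ell_k\le8\beta\rho$. The remaining indices form an interval $1\le k\le m$. For them, (c) gives
$$\xi_k(x)-\xi_k(y)=\nabla^2u_k(y)\,d+O(\rho^2/\ell_k^2).$$
The linear parts contribute at most $C_0\beta\rho$ by (d). The remainders contribute at most $C\beta\sum_{\ell_k\ge\rho}\rho^2/\ell_k\le C\beta\rho$. This proves (5).

**5. The motion is almost rigid on $S$.** Taking $B=I$ in (5) gives
$$|\delta|^2=\langle\Xi^\top d-w,\delta\rangle\le(1+\beta)\rho|\delta|+C\sqrt\beta\rho^2,$$
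so $|\delta|\le(1+C\sqrt\beta)\rho$. By linearity, (5) also holds for $B=A_s-I$ and $B=\dot A_s$. Thus
$$Y_s(x)-Y_s(y)=d+\Xi(A_s-I)\delta+O(\beta\rho),\qquad\dot Y_s(x)-\dot Y_s(y)=\Xi\dot A_s\delta+O(\beta\rho).$$
By (b) and (5),
$$\begin{aligned}|d+\Xi(A_s-I)\delta|^2&=\rho^2+2\langle\delta+w,(A_s-I)\delta\rangle+|(A_s-I)\delta|^2+O(\beta\rho^2)\\&=\rho^2+|A_s\delta|^2-|\delta|^2+O(\sqrt\beta\rho^2).\end{aligned}$$
Since $A_s$ is orthogonal, this equals $(1+O(\sqrt\beta))\rho^2$. For small $\beta$ we conclude that
$$|\dot Y_s(x)-\dot Y_s(y)|\le\lambda\,|Y_s(x)-Y_s(y)|,\qquad\lambda:=\kappa+C\sqrt\beta.\tag{6}$$

**6. Extension to a flow.** By (6) and compactness, there is $M>0$ such that, for $x,y\in S$,
$$|\dot Y_s(x)-\dot Y_{s'}(y)|\le\lambda|Y_s(x)-Y_{s'}(y)|+M|s-s'| .$$
So the map $(Ms/\beta,\,Y_s(x))\mapsto\dot Y_s(x)$ is well defined and $(\lambda+\beta)$-Lipschitz on a subset of $\mathbb R^{1+D}$. Extend it by (F1). This gives a velocity with spatial Lipschitz constant at most $\lambda+\beta$, whose trajectories from $S$ are the curves $Y_s(x)$.

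Mollification preserves this constant. By Grönwall's inequality, it changes the final map uniformly by as little as we wish. After the substitution $s=\pi(1-t/T)$, the budget is at most $\pi(\lambda+\beta)$, which is at most $\pi\kappa+\eta$ for small $\beta$. Finally, (2) gives $|Y_\pi-R|\le4|u_n|$ on $S$, and (4) gives the two required bounds. $\square$

### B.3 Proof of Corollary 3.2

Apply Theorem 3.1, with $\eta$ small, to $\gamma$ conditioned on $|x_1|\le r$. Then (1) gives
$$\|G-R\|_{L^2(\gamma)}\le\frac{Crq^{2-n}}{\sqrt D}+C\big(e^{-cD/q^4}+e^{-r^2/2}\big)^{1/4}.$$
For the three items, take $(n,q,r)$ to be $(1,\,2,\,2\sqrt{\log D})$, $(n,\,D^{1/5},\,D^{1/10})$ and $(\lfloor cD/16\rfloor,\,2,\,\sqrt D)$, respectively. $\square$

## C Additional material for Section 4

Let $G\in\mathcal G(\Lambda)$. Index its flow maps by the budget spent so far, and pause at the end if some budget is unused. This gives maps $X_s$, $0\le s\le\Lambda$, with $X_0=\mathrm{id}$ and $X_\Lambda=G$. Intervals on which no budget is spent produce only translations, which do not affect differences. By Grönwall's inequality, each difference $d_s=X_s(x)-X_s(y)$ satisfies
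$$|d_s-d_{s'}|\le(e^{|s-s'|}-1)\,|d_s|\qquad\text{for all }s,s'.\tag{7}$$
Any nonzero curve in a Hilbert space with property (7) satisfies
$$e^{-|s-s'|}\le|d_{s'}|/|d_s|\le e^{|s-s'|},\qquad\angle(d_s,d_{s'})\le|s-s'|.\tag{8}$$
For the angle bound, subdivide the interval: a short step of length $\tau$ turns the vector by at most $\arcsin(e^\tau-1)=\tau+O(\tau^2)$.

### C.1 Proof of Proposition 4.1

**1. Exponential bound.** Suppose that $|G-R|<\sqrt D/2$ on the closed ball of radius $\sqrt D$. On its boundary sphere, the map $z\mapsto G(z)-G(0)$ is then linearly homotopic to $R$ in $\mathbb R^D\setminus\{0\}$. It is also homotopic to the identity through $X_s(z)-X_s(0)$. This is impossible, since the degrees are $-1$ and $1$.

So $|G(z)-Rz|\ge\sqrt D/2$ for some $|z|\le\sqrt D$. As $G-R$ is $2e^\Lambda$-Lipschitz, the error is at least $\sqrt D/4$ on the ball of radius $e^{-\Lambda}\sqrt D/8$ about $z$. That ball contains a cube of side $e^{-\Lambda}/4$, so its Gaussian measure is at least
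$$(e^{-\Lambda}/4)^D(2\pi)^{-D/2}e^{-(9/8)^2D/2}\ge e^{-(\Lambda+3)D}.$$

**2. Constant bound.** Take $y=Rx$, so that $d_0=2x_1e_1$. By (8), the angle between $d_\Lambda$ and $-d_0$ is at least $\pi-\Lambda$. Hence
$$2|x_1|\cos(\Lambda/2)\le|d_\Lambda+d_0|=|(G-R)(x)-(G-R)(Rx)| .$$
Take $L^2(\gamma)$ norms and use that $R$ preserves $\gamma$. $\square$

### C.2 Proof of Theorem 4.2

We begin with the linear case.

**Lemma C.1.** *Let $e$ be a unit vector in a real Hilbert space $H$. Let $L_s$, $0\le s\le\Lambda$, be bounded operators with $L_0=I$ and $L_\Lambda h=h-2\langle h,e\rangle e$. If every curve $s\mapsto L_sh$ satisfies (7), then $\Lambda\ge2\pi$.*

*Proof.* Suppose that $\Lambda<2\pi$. For nonzero $h\perp e$, the curve $L_sh$ starts and ends at $h$. So (8) gives $\angle(L_sh,h)\le\Lambda/2<\pi$.

For $p=(s,\sigma)\in[0,\Lambda]\times[0,1]$, define $B_p:e^\perp\to H$ by $B_ph=(1-\sigma)L_sh+\sigma h$. Projecting onto the bisector of $L_sh$ and $h$ gives
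$$|B_ph|\ge e^{-\Lambda}\cos(\Lambda/4)\,|h| .$$
Thus $B_p$ has closed range. The projection $I-B_p(B_p^*B_p)^{-1}B_p^*$ onto the orthogonal complement of that range is norm-continuous in $p$. Its rank is therefore constant, and it equals $1$ at $s=0$. The rectangle is simply connected, so we can choose a continuous unit normal $\nu_p$ to the range, with $\nu_{(0,0)}=e$.

On the three sides $s=0$, $\sigma=1$ and $s=\Lambda$, the operator $B_p$ is the inclusion of $e^\perp$. Hence $\nu_p=e$ on all three. On the fourth side, $\langle\nu_{(s,0)},L_se\rangle$ passes from $1$ to $-1$, so it vanishes at some $s$. There $L_se\in L_s(e^\perp)$. This contradicts (8), which makes $L_s$ injective. $\square$

Now fix $\Lambda<2\pi$ and suppose that the theorem fails. Then there are dimensions $D_j\ge2$ and maps $G_j\in\mathcal G(\Lambda)$ with
$$\|G_j-R\|_{L^2(\gamma)}\le D_j^{-j}.\tag{9}$$
By Proposition 4.1(1), $D_j\to\infty$. We usually suppress $j$. The symbol $o(1)$ refers to $j\to\infty$, and $\mathbb E$ to $x\sim\gamma$. We will construct operators that contradict Lemma C.1.

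**1. Tame fields.** Call a sequence $h=(h_j)$ of vector fields on $\mathbb R^{D_j}$ *tame* if $\sup_{j,x}|h_j(x)|<\infty$ and, for some integer $a\ge0$, $\operatorname{Lip}(h_j)\le D_j^a$ for all $j$. Let $a(h)$ be the least such $a$. Tame fields form a vector space containing the constant field $e=e_1$.

Let $\varphi^h_\tau$ be the flow of $h$, and let $0\le\tau\le D^{-a(h)-2}$. The map $\varphi^h_\tau-\mathrm{id}$ has supremum norm and Lipschitz constant $O(D^{-2})$. So the Jacobian of $\varphi_\tau^h$ is $1+O(1/D)$ almost everywhere, and the Gaussian log-density changes by $O((1+|x|)D^{-2})$. A change of variables gives
$$\|(\varphi^h_\tau)_\#\gamma-\gamma\|_{\mathrm{TV}}=o(1),\quad\text{uniformly in such }\tau.\tag{10}$$

For an integer $k\ge a(h)+2$, define the difference quotient
$$\Delta^s_kh=D^k\big(X_s\circ\varphi^h_{D^{-k}}-X_s\big).$$
It is bounded by $e^\Lambda\sup|h|$ and has Lipschitz constant $O(D^k)$, so it is tame. It has three further properties.

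- **(i)** At every $x$, the curve $s\mapsto\Delta^s_kh(x)$ satisfies (7).
- **(ii)** $\Delta^0_kh=h+o(1)$ uniformly.
- **(iii)** $\mathbb E|\Delta^\Lambda_kh-h+2\langle h,e\rangle e|^2=o(1)$.

For (iii), note that
$$\Delta^\Lambda_kh-R\Delta^0_kh=D^k\big((G-R)\circ\varphi^h_{D^{-k}}-(G-R)\big).$$
The left side is bounded. The right side tends to zero in probability by (9) and (10).

**2. A random Hilbert space.** Let $Q$ be the set of rational multiples of $\Lambda$ in $[0,\Lambda]$. Let $\mathcal V$ be the smallest rational vector space of tame fields that contains $e$ and is closed under $h\mapsto\Delta^s_kh$ for $s\in Q$ and $k\ge a(h)+2$. It is countable.

For $x\sim\gamma$, the Gram array $(\langle h_j(x),g_j(x)\rangle)_{h,g\in\mathcal V}$ takes values in a fixed countable product of compact intervals. After passing to a subsequence, it converges in law. The limit is almost surely a positive semidefinite bilinear form on $\mathcal V$. Dividing by its null space and completing gives a random real Hilbert space $H$, in which $|e|_H=1$.

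Write $\|h\|^2=\lim_j\mathbb E|h_j|^2$. This is also the expectation of $|h|_H^2$. Property (i) is a closed condition on Gram entries, and (ii) and (iii) concern continuous functions of them. So, almost surely, (i) holds in $H$ for times in $Q$, and (ii) and (iii) become exact identities.

**3. The difference quotients converge.** Fix $s\in Q$ and $h\in\mathcal V$, and omit $s$. We claim that, for $k'>k\ge a(h)+2$,
$$\|\Delta_{k'}h-\Delta_kh\|^2\le32\big(\|\Delta_{k'}h\|^2-\|\Delta_kh\|^2\big).\tag{11}$$

Let $M=D^{k'-k}$ and $p_i=(\Delta_{k'}h)\circ\varphi^h_{iD^{-k'}}$ for $0\le i<M$. By telescoping, their average $\bar p$ is exactly $\Delta_kh$. The $p_i$ are uniformly bounded, so (10) gives, uniformly in the indices,
$$\mathbb E|p_i|^2=\mathbb E|p_0|^2+o(1),\qquad\mathbb E|p_i-p_{i+l}|^2=\mathbb E|p_0-p_l|^2+o(1).$$
The first identity gives
$$V:=\frac1M\sum_i\mathbb E|p_i-\bar p|^2=\mathbb E|p_0|^2-\mathbb E|\bar p|^2+o(1).$$
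For $l\le M/2$, average the second identity over $0\le i<M-l$ and use
$$|p_i-p_{i+l}|^2\le2|p_i-\bar p|^2+2|p_{i+l}-\bar p|^2 .$$
The result is $\mathbb E|p_0-p_l|^2\le8V+o(1)$. Every $l<M$ is a sum of two integers that are at most $M/2$, so $\mathbb E|p_0-p_l|^2\le32V+o(1)$ for all $l<M$. Convexity gives the same bound for $\mathbb E|p_0-\bar p|^2$, which proves (11).

By (11), the bounded sequence $\|\Delta_kh\|$ is nondecreasing, and hence converges. Applying (11) again shows that $(\Delta_kh)_k$ is Cauchy for $\|\cdot\|$.

**4. The limit is additive.** Let $h,g\in\mathcal V$, let $a=\max(a(h),a(g),a(h+g))$, and let $\tau=D^{-k}$ with $k\ge a+2$. Both $\varphi^{h+g}_\tau$ and $\varphi^g_\tau\circ\varphi^h_\tau$ equal $\mathrm{id}+\tau(h+g)+O(\tau^2D^a)$. Since $X_s$ is $e^\Lambda$-Lipschitz, we have, uniformly in $x$,
$$\Delta_k(h+g)=\Delta_kh+(\Delta_kg)\circ\varphi^h_\tau+o(1).$$
Fix $k_0\ge a+2$. The field $\Delta_{k_0}g$ is tame, so for all large $k$, composing it with $\varphi_\tau^h$ changes it by $o(1)$ uniformly. For these $k$, (10) yields
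$$\|\Delta_k(h+g)-\Delta_kh-\Delta_kg\|\le2\|\Delta_kg-\Delta_{k_0}g\| .$$
Let $k\to\infty$ and then $k_0\to\infty$. By Step 3, the left side tends to zero as $k\to\infty$.

**5. The contradiction.** There are only countably many triples $(h,g,s)$. Choose $k_i\to\infty$ so fast that, for each triple, the increments in Step 3 and the defects in Step 4 have summable norms along $(k_i)$. Then, almost surely,
$$L_sh:=\lim_i\Delta^s_{k_i}h$$
exists in $H$ for all $h\in\mathcal V$ and $s\in Q$, and it is additive in $h$. Fix an outcome for which this and the conclusions of Step 2 hold.

By (i)–(iii), $L_0h=h$, $L_\Lambda h=h-2\langle h,e\rangle e$, and $s\mapsto L_sh$ satisfies (7) on $Q$. In particular, $|L_sh|_H\le e^\Lambda|h|_H$. So each $L_s$ passes to the quotient and extends to a bounded linear operator on $H$. By (7), the family is uniformly norm-continuous on $Q$. It therefore extends to $[0,\Lambda]$ and still satisfies (7). Lemma C.1 now gives $\Lambda\ge2\pi$, a contradiction. $\square$

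### C.3 Proof of Corollary 4.3

For $G\in\mathcal G(\Lambda)$ we have $G_0^{-1}\circ G\in\mathcal G(\Lambda+\Lambda_0)$ and $|G-F|\ge e^{-\Lambda_0}|G_0^{-1}\circ G-R|$. Proposition 4.1(1) gives the lower bound.

For $G'\in\mathcal G(\Lambda-\Lambda_0)$ we have $G_0\circ G'\in\mathcal G(\Lambda)$ and $|G_0\circ G'-F|\le e^{\Lambda_0}|G'-R|$. Corollary 3.2(3) gives the Gaussian upper bound. For a general $\mu$, apply Theorem 3.1 with $q=2$ and $n=\lfloor cD/16\rfloor$, followed by Markov's inequality on $S$. $\square$
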